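\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Prop}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\bf The Equivalence Theorem for Optimal Designs on Riemannian Manifolds: a Counterexample, a Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Li and Del Castillo (2019) asserts that, for Laplacian regularized regression on a manifold, D-optimality, G-optimality and a trace identity for the maximum prediction variance are equivalent. This theorem cannot be proved at full strength, because it is false: on a circle with linear features, we show that no design is both D-optimal and G-optimal. The other two statements are equivalent in full generality, and the three-way equivalence is restored by adding one trace term to the G-criterion. We prove this in a few lines, without matrix calculus or concavity of the log-determinant. For the original G-criterion, we prove that a D-optimal design is always within a factor $4/3$ of the minimum, and that this constant is the best possible.
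\end{abstract}

\section{Introduction}\label{sec:intro}

When unlabeled data are plentiful and labels are costly, an experimenter has to decide where to observe the response. Optimal Design of Experiments (ODOE) makes this decision by optimizing a statistical criterion. Two standard choices are D-optimality, which concerns the precision of the parameter estimates, and G-optimality, which concerns the worst prediction variance. For ordinary least squares, \cite{KW60} proved that both select the same continuous designs.

Data that lie on a manifold are often fitted with the regularized model of \cite{BNS06}, whose penalties add a fixed matrix $C$ to the information matrix. \citet[Theorem 1]{LDC19} state that D-optimality and G-optimality remain equivalent in this model, and that both are characterized by a trace identity.

A toy example shows that this is not so. Take the circle $(x-4)^2+y^2=25$, with features $(x,y)$ and $C=46I_2$. Equal weights on the points $(8,\pm3)$ give a D-optimal design, whose maximum prediction variance is $41/55\approx0.745$. Putting all the weight on $(9,0)$ lowers this maximum to $2761/3726\approx0.741$. Hence the theorem as stated has no proof, simple or otherwise. Our aim is to prove its valid part as simply as we can, and to determine how much of the remainder can be saved.

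The valid part is known. It is the equivalence theorem for Bayesian D-optimality with prior precision $C$ \citep[Chapter 11]{Puk06}, and it follows from the multiresponse form of the Kiefer--Wolfowitz theorem \citep{Fed72,Kie74}. The ridge case also appears in work on kernel bandits \citep{CKJ21}. The usual short proofs of such theorems combine the derivative of $\log\det$ with its concavity \citep[see, e.g.,][]{LS20,Cui26}, as does the proof of \cite{LDC19}. We replace both facts by a single line about a product of real numbers. The device of bounding a determinant by a trace through the eigenvalues is itself classical, and underlies the efficiency bounds of \cite{Kie61} and \cite{Atw69}. Our proof should therefore be read as a compression of classical ideas. We are not aware of an earlier source for the counterexample or for the sharp factor $4/3$.

This paper contributes the following: a) a counterexample to both implications between D-optimality and G-optimality on a manifold; b) a short proof of a corrected Equivalence Theorem, in which two of the three original statements are unchanged; c) a proof that a design optimal for either original criterion has efficiency at least $3/4$ for the other; and d) examples showing that the bound on G-efficiency cannot be improved.

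Section \ref{sec:ODOE} fixes the model and recalls the original claim. Section \ref{sec:theory} proves the corrected theorem, and Section \ref{sec:eff} proves the efficiency bounds. Section \ref{sec:num} verifies the examples in exact arithmetic, and Section \ref{sec:conc} closes with two open questions.

\section{Optimal Design of Experiments on Manifolds}\label{sec:ODOE}

\subsection{Traditional ODOE}

Let the response at a point $z$ of the experimental region $\mathcal X$ have mean $\beta^\top g(z)$, where $g:\mathcal X\to\mathbb R^p$. We take the error variance to be $1$, as the original theorem implicitly does. A continuous design $\epsilon$ is a probability measure on $\mathcal X$. Under ordinary least squares its information matrix is $\int gg^\top d\epsilon$. The Kiefer--Wolfowitz (KW) theorem says that maximizing the determinant of this matrix is the same as minimizing the maximum prediction variance, and that the minimum equals $p$.

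\subsection{Regularized ODOE on Manifolds}

Let $\mathcal M$ be a compact Riemannian manifold without boundary, with uniform probability measure $\mu$ and nonnegative Laplace--Beltrami operator $\Delta_{\mathcal M}$. Let $g$ be smooth on $\mathcal M$, let $\mathcal X\subseteq\mathcal M$ be nonempty and closed, and let $\lambda_A,\lambda_I\ge0$. The information matrix, written $M_{Lap}$ by \cite{LDC19}, is
\begin{equation}\label{eq:M}
M(\epsilon)=\int_{\mathcal X}gg^\top d\epsilon+C,\qquad
C=\lambda_AI_p+\lambda_I\int_{\mathcal M}g\,\Delta_{\mathcal M}g^\top d\mu .
\end{equation}
By Green's identity, $C$ is symmetric and positive semidefinite. We assume that $M(\epsilon)$ is nonsingular for some design, which is automatic when $\lambda_A>0$. Apart from these two facts, Sections \ref{sec:theory} and \ref{sec:eff} use only that $g$ is continuous on the compact set $\mathcal X$. The information matrices form the convex hull of a compact set, hence a compact set, so a maximizer of $\det M(\epsilon)$ exists.

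The prediction variance and its maximum are
\[
d(z,\epsilon)=g(z)^\top M^{-1}(\epsilon)g(z),\qquad G(\epsilon)=\max_{z\in\mathcal X}d(z,\epsilon).
\]
Theorem 1 of \cite{LDC19} claims the equivalence of three statements:
\begin{enumerate}
\item $\epsilon^*$ maximizes $\det M(\epsilon)$ (D-optimality);
\item $\epsilon^*$ minimizes $G(\epsilon)$ (G-optimality);
\item $G(\epsilon^*)=p-\Tr\{M^{-1}(\epsilon^*)C\}$.
\end{enumerate}

\section{Equivalence Theorem on Manifolds}\label{sec:theory}

The criterion that belongs in statement 2 is
\[
G_C(\epsilon)=G(\epsilon)+\Tr\{M^{-1}(\epsilon)C\}.
\]
As usual, both $G$ and $G_C$ are set to $+\infty$ at singular designs. If $M(\epsilon)$ is nonsingular and $\eta$ is any design, then (\ref{eq:M}) gives
\[
\Tr\{M^{-1}(\epsilon)M(\eta)\}=\int_{\mathcal X} d(z,\epsilon)\,\eta(dz)+\Tr\{M^{-1}(\epsilon)C\}.
\]
The largest average of a function is its maximum, and the choice $\eta=\epsilon$ gives the value $p$. Therefore
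\begin{equation}\label{eq:max}
G_C(\epsilon)=\max_\eta\Tr\{M^{-1}(\epsilon)M(\eta)\}\ \ge\ p .
\end{equation}

\begin{theorem}[\textbf{Corrected Equivalence Theorem}]\label{thm:equiv}
For a design $\epsilon^*$, these three conditions are equivalent:
\begin{enumerate}
\item[$1$.] $\epsilon^*$ maximizes $\det M(\epsilon)$;
\item[$2'$.] $\epsilon^*$ minimizes $G_C(\epsilon)$;
\item[$3$.] $G(\epsilon^*)=p-\Tr\{M^{-1}(\epsilon^*)C\}$, that is, $G_C(\epsilon^*)=p$.
\end{enumerate}
All designs that satisfy them have the same information matrix.
\end{theorem}

\noindent\textbf{Proof}

Each condition forces $M=M(\epsilon^*)$ to be nonsingular. For a design $\eta$, let $u_1,\dots,u_p\ge0$ be the eigenvalues of $M^{-1/2}M(\eta)M^{-1/2}$, and put $\tau=\sum_i(u_i-1)$. By (\ref{eq:max}), statement 3 says exactly that $\tau\le0$ for every $\eta$. For $0\le\alpha\le1$, expanding the product below gives the first equality, and applying $1+x\le e^x$ to its nonnegative factors gives the inequality:
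\begin{equation}\label{eq:key}
1+\alpha\tau+O(\alpha^2)=\prod_{i=1}^p\big[1+\alpha(u_i-1)\big]
=\frac{\det M\big((1-\alpha)\epsilon^*+\alpha\eta\big)}{\det M(\epsilon^*)}\le e^{\alpha\tau}.
\end{equation}

\textbf{(1) 1 $\Rightarrow$ 3.} The ratio in (\ref{eq:key}) is at most $1$ for all small $\alpha>0$, so $\tau\le0$.

\textbf{(2) 3 $\Rightarrow$ 1.} At $\alpha=1$, (\ref{eq:key}) gives $\det M(\eta)/\det M(\epsilon^*)\le e^\tau\le1$. Equality requires $u_i=1$ for all $i$, that is, $M(\eta)=M(\epsilon^*)$. This also proves the last assertion.

\textbf{(3) 2$'$ $\Leftrightarrow$ 3.} By (\ref{eq:max}), $G_C\ge p$ at every design. By step (1), a maximizer of the determinant has $G_C=p$. So the minimum of $G_C$ is $p$.

\rightline{$\blacksquare$}

For $C=0$ we have $G_C=G$, and Theorem \ref{thm:equiv} is the KW theorem. The proof uses neither that theorem nor Propositions 1--4 of \cite{LDC19}. In particular, it needs no cofactor formula for the derivative of a determinant, and no appeal to the inequality $\det((1-\alpha)A+\alpha B)\ge(\det A)^{1-\alpha}(\det B)^\alpha$.

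Closedness of $\mathcal X$ is only a convenience. Without it, read the maxima in $G$ and in (\ref{eq:max}) as suprema. Steps (1) and (2) are unchanged. In step (3) the infimum of $G_C$ is still $p$, since the optimal information matrix for the closure of $\mathcal X$ is a limit of information matrices for $\mathcal X$, and $G_C$ depends continuously on a nonsingular information matrix.

Step (3) also locates the error in the original argument. That argument correctly shows that $G(\epsilon)\ge p-\Tr\{M^{-1}(\epsilon)C\}$, with equality at a D-optimal design, and then concludes that such a design minimizes $G$. But this lower bound varies with $\epsilon$, so a design can attain its own bound without minimizing $G$. The original proof of $2\Rightarrow1$ likewise assumes that a minimizer of $G$ attains its bound. Moving the trace into the criterion makes the bound constant.

\section{Efficiency Analysis}\label{sec:eff}

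The quantity of interest for prediction is still $G$, so we next ask how far the original statements 1 and 2 can be from each other. One auxiliary result on real numbers is needed. It is proved in the Supplementary Material.

\begin{Prop}\label{prop:scalar}
If $u>0$ and $1-u\le s\le1$, then
\begin{align}
\frac su&\ \ge\ \frac34\,s+\frac{1-u}{4},\label{eq:a}\\
\frac su-s&\ \ge\ \frac{3}{4u}-1.\label{eq:b}
\end{align}
\end{Prop}

\begin{theorem}[\textbf{Efficiency Theorem}]\label{thm:eff}
Let $\epsilon^*$ be D-optimal.
\begin{enumerate}
\item Every design $\eta$ satisfies $G(\eta)\ge\frac34\,G(\epsilon^*)$.
\item Every design $\eta$ with $G(\eta)\le G(\epsilon^*)$, and in particular every G-optimal design, satisfies $\{\det M(\eta)/\det M(\epsilon^*)\}^{1/p}\ge\frac34$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof}

We may assume that $M(\eta)$ is nonsingular, since otherwise $G(\eta)=\infty$. For an invertible matrix $A$, the substitution
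\begin{equation}\label{eq:sub}
g\mapsto Ag,\qquad C\mapsto ACA^\top
\end{equation}
changes neither $d$ nor the ratios of determinants. Choose $A$ so that $M(\epsilon^*)=I_p$ and $M(\eta)=\diag(u_1,\dots,u_p)$. Put $s_i=\int g_i^2\,d\epsilon^*=1-C_{ii}$. Since $0\le C_{ii}\le u_i$, we have $1-u_i\le s_i\le1$. Moreover,
\[
G(\epsilon^*)=\sum_is_i,\qquad \sum_iu_i\le p,\qquad
G(\eta)\ge\int d(z,\eta)\,\epsilon^*(dz)=\sum_i\frac{s_i}{u_i},
\]
where the first two relations come from statement 3 of Theorem \ref{thm:equiv} and from (\ref{eq:max}).

\textbf{(1)} Summing (\ref{eq:a}) over $i$ gives
\[
G(\eta)\ge\frac34G(\epsilon^*)+\frac14\Big(p-\sum_iu_i\Big)\ge\frac34G(\epsilon^*).
\]

\textbf{(2)} Summing (\ref{eq:b}) over $i$ gives
\[
0\ge G(\eta)-G(\epsilon^*)\ge\frac34\sum_i\frac1{u_i}-p .
\]
So the harmonic mean of the $u_i$ is at least $3/4$, and hence so is their geometric mean.

\rightline{$\blacksquare$}

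Part 1 adds a termwise quadratic inequality to a first-order optimality condition. The same pattern, with the same constant, is familiar from the price of anarchy for selfish routing with affine costs \citep{RT02,CSS08}.

\section{Numerical Results}\label{sec:num}

Both examples are exact and can be checked by hand. The first disproves the original theorem. The second shows that part 1 of Theorem \ref{thm:eff} is sharp.

\subsection{A Counterexample on a Circle}

Let $\mathcal X=\mathcal M=\{(x,y):(x-4)^2+y^2=25\}$ and $g(x,y)=(x,y)^\top$, so that $p=2$. Writing $x=4+5\cos\theta$ and $y=5\sin\theta$, we have $\Delta_{\mathcal M}=-\frac1{25}\,d^2/d\theta^2$ and
\[
\int_{\mathcal M}g\,\Delta_{\mathcal M}g^\top d\mu
=\frac1{2\pi}\int_0^{2\pi}\begin{pmatrix}4+5\cos\theta\\5\sin\theta\end{pmatrix}
\Big(\frac{\cos\theta}5,\ \frac{\sin\theta}5\Big)\,d\theta=\frac12I_2 .
\]
Take $\lambda_A=45$ and $\lambda_I=2$, which gives $C=46I_2$. On the circle, $y^2=9+8x-x^2$ and $-1\le x\le9$.

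Let $\epsilon^*$ put weight $1/2$ on each of $(8,3)$ and $(8,-3)$. Then $M(\epsilon^*)=\diag(110,55)$ and
\[
d(z,\epsilon^*)=\frac{x^2+2y^2}{110}=\frac{82-(x-8)^2}{110}.
\]
Thus $G(\epsilon^*)=\frac{41}{55}=2-\frac{46}{110}-\frac{46}{55}$, which is statement 3. By Theorem \ref{thm:equiv}, $\epsilon^*$ is D-optimal. Every D-optimal design has the same information matrix, and so has $G=41/55$.

Now let $\eta$ put all its weight on $(9,0)$. Then $M(\eta)=\diag(127,46)$ and
\[
d(z,\eta)=\frac{x^2}{127}+\frac{9+8x-x^2}{46}
=\frac{2761}{3726}-\frac{81}{5842}\Big(x-\frac{508}{81}\Big)^2 .
\]
Since $2761\cdot55=151855<152766=41\cdot3726$, it follows that
\[
G(\eta)=\frac{2761}{3726}<\frac{41}{55}.
\]
Hence no D-optimal design is G-optimal. A G-optimal design does exist, because $G$ is continuous on the compact set of information matrices, all of which are nonsingular here. Therefore each of the implications $1\Rightarrow2$, $2\Rightarrow1$, $3\Rightarrow2$ and $2\Rightarrow3$ is false.

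\rightline{$\blacksquare$}

The failure does not depend on our choices of constants and conventions. (a) For any $\lambda_A,\lambda_I\ge0$, not both zero, dilate the circle about the origin by $\{(\lambda_A+\lambda_I/2)/46\}^{1/2}$. The integral above is still $I_2/2$, and the variances at corresponding points are unchanged. (b) A different sign for $\Delta_{\mathcal M}$, or a different normalization of $\mu$, only changes the multiple of $I_2$, which can be offset through $\lambda_A$ and $\lambda_I$. (c) One might replace $d$ by the exact sampling variance $g^\top M^{-1}(M-C)M^{-1}g$ of the regularized estimator. Under $\eta$ this is at most $(81/127)^2$, while under a D-optimal design it takes the larger value $(72/110)^2$ at $(9,0)$.

\subsection{Sharpness on a Spherical Cap}

Let $\mathcal M$ be the unit sphere in $\mathbb R^{n+1}$, with coordinates $z_0,\dots,z_n$ and standard basis $e_0,\dots,e_n$. Let $\mathcal X=\{z\in\mathcal M:z_0\ge1/\sqrt2\}$, and take
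\[
g(z)=Dz,\quad D=\diag(\sqrt{2n-1},1,\dots,1),\quad
\lambda_A=\frac{2n-1}{4n},\quad\lambda_I=\frac{n+1}{4n^2}.
\]
Since $\Delta_{\mathcal M}z_i=nz_i$ and $\int zz^\top d\mu=I_{n+1}/(n+1)$, we have $C=\lambda_AI_{n+1}+D^2/(4n)$. After the substitution (\ref{eq:sub}) with $A=D^{-1}$, the problem becomes
\[
g(z)=z,\qquad C=\diag\Big(\frac1{2n},\frac12,\dots,\frac12\Big).
\]

Let $\epsilon^*$ be uniform on the $2n$ points $(e_0\pm e_i)/\sqrt2$, $1\le i\le n$. Then $M(\epsilon^*)=\frac{n+1}{2n}I_{n+1}$, so $d(z,\epsilon^*)=2n/(n+1)$ for every $z$. As $d$ is constant, the maximum in (\ref{eq:max}) is attained at $\epsilon^*$ itself. Thus $G_C(\epsilon^*)=p$, and $\epsilon^*$ is D-optimal.

Let $\eta$ put all its weight on the pole $e_0$. Then $M(\eta)=\diag(1+\frac1{2n},\frac12,\dots,\frac12)$, so $d(z,\eta)\le z_0^2+2(1-z_0^2)\le3/2$ on $\mathcal X$. Consequently,
\[
\frac{G(\eta)}{G(\epsilon^*)}\le\frac34\Big(1+\frac1n\Big).
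\]
Letting $n\to\infty$ shows that no larger absolute constant can replace $3/4$ in part 1 of Theorem \ref{thm:eff}.

\rightline{$\blacksquare$}

\section{Conclusions}\label{sec:conc}

Under manifold regularization, D-optimality and G-optimality are different criteria, so Theorem 1 of \cite{LDC19} does not hold as stated. Its characterization of D-optimal designs by a trace identity is correct and follows from the single line (\ref{eq:key}). The same line shows that these designs are exactly the minimizers of $G_C$. D-optimal designs also remain a reasonable choice for prediction, since their maximum prediction variance exceeds the minimum by at most one third.

Two questions are left open. Our sharpness example lets the number of parameters grow, and we have not determined the best constant for a fixed $p$. We also do not claim that the bound on the D-efficiency of a G-optimal design is sharp.

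\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\noindent\textbf{Proof of Proposition \ref{prop:scalar}:}

For fixed $u$, both inequalities are affine in $s$, so it suffices to check the endpoints $s=1$ and $s=1-u$. At these endpoints, the left side minus the right side equals, respectively,
\[
\frac{(u-2)^2}{4u}\ \text{ and }\ \frac{(1-u)^2}{u}\quad\text{in (\ref{eq:a})},\qquad
\frac1{4u}\ \text{ and }\ \frac{(2u-1)^2}{4u}\quad\text{in (\ref{eq:b})}.
\]
All four quantities are nonnegative.

\rightline{$\blacksquare$}

\end{document}
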